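# The Exact Price of Parallel Shufflers in Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private distributed mean estimation (DME) in the multi-message shuffled (MMS) model of Girgis and Diggavi, where each of $n$ clients sends one freshly randomized message to each of $m$ shufflers. This model is known to match the central Gaussian mechanism up to an unspecified constant. We determine the optimal constant for every fixed compact input set, under Rényi privacy $\alpha\mu^2/2$ with $\mu\to0$ and $n\mu^2\to\infty$. The constant is the same throughout the range $\log(n\mu^2)\ll m\ll n\mu^2$. Binary randomized response attains it, and long messages, biased analyzers and interaction cannot improve it. On the cube there is no loss. On the Euclidean ball the loss is an explicit factor that rises to $1.235$ with the dimension. If each client holds $M$ records and single records are protected, the loss is multiplied by exactly $M$. For scalar records we also give the tight trade-off between this loss and $m$. Finally, the loss becomes arbitrarily small, at logarithmic communication, once a client may place a constant number of bits in the same shuffler.

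## I. Introduction

A server that trains a model on distributed data must average its clients' updates in every round. A trusted server can protect the average by adding Gaussian noise. Otherwise the clients must add the noise themselves, and some mechanism must stop the server from examining their messages one at a time. This paper computes how much accuracy is lost when that mechanism is a bank of parallel shufflers.

**Private DME with parallel shufflers:** Girgis and Diggavi [1] expand each coordinate in binary, randomize each bit with a budget that depends on its significance, and send each bit to its own shuffler. In fixed dimension, logarithmically many shufflers bring the mean squared error (MSE) within a constant factor of the Gaussian mechanism. The constant is not determined.

Their guarantee also treats a client's whole vector as the unit of privacy. In the learning problem that motivates it, a client holds many records and individual records are to be protected. Gaussian noise benefits automatically from the smaller sensitivity. A binary expansion does not, because a small change can flip every bit. We ask whether some better choice of randomizers makes parallel shufflers as accurate as the Gaussian mechanism.

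**Privacy framework:** As in [1], we account for privacy by Rényi divergences. We compare protocols with a Gaussian mechanism that has the same curve $\alpha\mu^2/2$. In terms of $(\epsilon,\delta)$-differential privacy (DP), $\mu\approx\epsilon/\sqrt{2\ln(1/\delta)}$. Thus $\mu\to0$ in the usual setting where $\epsilon\le1$ and $\delta\to0$.

**Contributions:**

- We find the exact leading term of the minimax MSE for every compact input set (Theorem 1). It stays at one value for $\log(n\mu^2)\ll m\ll n\mu^2$ and equals the Gaussian value for $m\gg n\mu^2$.
- On the cube, the bit expansion of [1] with a different budget allocation ties the Gaussian mechanism (Theorem 2). On the Euclidean ball in dimension $d\ge2$, no protocol with $o(n\mu^2)$ shufflers does. The optimal ratio is $9/8$ for $d=3$ and tends to $1.235$ (Theorem 3).
- With $M$ records per client, the ratio grows by exactly the factor $M$. For scalar records and non-interactive protocols, the ratio is $\Theta\big(1+M/(1+\sqrt{m/n\mu^2})\big)$ (Theorem 4).
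- Pooling a constant number of each client's bits in one shuffler comes arbitrarily close to the Gaussian error with $O(\log(n\mu^2))$ bits (Theorem 5). For independently randomized messages, this separates parallel and pooled shufflers exponentially in communication.

The main idea is geometric. For the Gaussian mechanism, the privacy loss between two inputs is a squared Euclidean distance. We show that for $o(n\mu^2)$ shufflers it is essentially a nonnegative combination of cuts of the input set. To see this, we approximate the loss of one shuffler by an effective resistance and expand the resistance by Kirchhoff's forest formula. Each cut can be implemented by one randomized bit. So every protocol is asymptotically matched by one built from binary randomized response.

### A. Related Work

**Private DME:** Chen, Song, Özgür and Kairouz [2] also obtain order-optimal error by composing single-message shuffles. Asi et al. [3] show that central accuracy requires $\Omega(\min\{n\epsilon^2,d\}/\log n)$ messages for unbiased protocols. In fixed dimension this bound gives no restriction. The single-message lower bounds of [3], [4] do not cover several shufflers.

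The closest work on constants is by Takagi and Liew [5]. They show that one shuffler approaches the Gaussian mechanism when, in our notation, $n\mu^2$ is small. The case $m\gg n\mu^2$ of Theorem 1 is the many-shuffler counterpart of their result, and its scheme is a version of the Poisson binomial mechanism [6]. We include that case to locate the transition. Our main contribution is the range $m=O(n\mu^2)$.

Protocols that secret-share across shufflers [7], [8] correlate their messages and lie outside our model. Unary codes in a common shuffler appear in [9], [10], with polynomially many bits.

**Tools:** The best Gaussian covariance for a given input set is studied in [11]. Shvets [12] computes the Fisher information of a shuffled histogram for two inputs and a fixed randomizer, and Lemma 4 agrees with his formula in that case. Our conductances are the overlap matrix that Han and Niles-Weed [13] use for permutation mixtures. Spherical caps are used for local privacy in [14]. The scalar optimization behind the number $1.235$ is that of Kelley's 27% rule [15].

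**Paper organization:** Sections II and III give the definitions and the model. Section IV states the results, Section V outlines the proofs, and Section VI evaluates the constants. Full proofs are in the appendices.

## II. Preliminaries

### A. Privacy Definitions

Let $D_\alpha$ denote the Rényi divergence of order $\alpha$. It adds over independent mechanisms [16].

**Definition 1.** A mechanism is *$\mu$-private* if its output laws $P,Q$ on any two neighboring datasets satisfy $D_\alpha(P\|Q)\le\alpha\mu^2/2$ for all $1<\alpha\le\mu^{-2}$.

This is truncated concentrated DP [17]. By the conversion in [16], it implies $(\epsilon,\delta)$-DP whenever $\epsilon=\mu^2+\mu\sqrt{2\ln(1/\delta)}\le1$. We will use group privacy [17]: if $D_\alpha\le\alpha\rho$ on neighbors for $1<\alpha\le\omega$, then $D_\alpha\le\alpha k^2\rho$ on datasets at distance $k$ for $1<\alpha\le\omega/k$.

Write $H(P,Q)=4\|\sqrt P-\sqrt Q\|_2^2$. Since $(a-b)\ln(a/b)\ge4(\sqrt a-\sqrt b)^2$,
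$$H(P,Q)\le \mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P).\tag{1}$$
For a $\mu$-private mechanism, the right side is at most $\mu^2$ on neighbors.

Suppose a statistic $G$ has variance at most $\sigma^2$ under both $P$ and $Q$, and its two means differ by $\Delta$. Then
$$\Delta^2\le H(P,Q)\,(\sigma^2+\Delta^2/4).\tag{2}$$
This is Cauchy–Schwarz applied to $\sum(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)(G-c)$, where $c$ is the midpoint of the means.

### B. Shuffled Binary Randomized Response

Shuffled bits reveal only their sum. We need the privacy of that sum with the sharp constant. The proof is in Appendix A.

**Lemma 1.** For every $\eta\in(0,1)$ there is $C_\eta\ge1$ with the following property. Let $X$ be a sum of independent Bernoulli variables with $\operatorname{Var}X=\sigma^2$. Let $0<p\le\frac12$, $q,q'\in[p,1-p]$ and $\alpha>1$. If $\sigma^2\ge C_\eta\,\alpha\ln(1/p)$, then
$$D_\alpha\big(X+\mathrm{Ber}(q)\,\big\|\,X+\mathrm{Ber}(q')\big)\le(1+\eta)\frac{\alpha(q-q')^2}{2\sigma^2}.$$

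### C. Cuts and Effective Resistance

A *cut metric* on a finite set is a function $\sum_Aw_A|\mathbf 1_A(a)-\mathbf 1_A(b)|$, where $A$ ranges over subsets and $w_A\ge0$. Cut metrics satisfy the triangle inequality and form a closed convex cone.

Given symmetric conductances $C_{xz}\ge0$ on a finite connected network, put $(Lf)(x)=\sum_zC_{xz}(f(x)-f(z))$. If $Lf=e_a-e_b$, the *effective resistance* is $R(a,b)=f(a)-f(b)=\langle f,Lf\rangle$. The maximum principle gives $f(b)\le f\le f(a)$.

**Lemma 2 (Kirchhoff; see [18]).** Weight each subgraph by the product of its conductances. Then $R(a,b)$ is the total weight of the spanning two-component forests that separate $a$ from $b$, divided by the total weight of the spanning trees. In particular, $R$ is a cut metric.

## III. Problem Formulation

Let $\mathcal V\subset\mathbb R^d$ be compact, with at least two points. Client $i\in[n]$ holds a tuple of $M$ records, $x_i\in\mathcal X=\mathcal V^M$. We write $x\sim x'$ if two tuples differ in one record. Two datasets are neighbors if they differ in one record of one client. The case $M=1$ is the DME problem of [1].

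Let $\varphi(x)$ be the sum of the records in $x$. The server wants $\bar{\mathbf x}=\frac1{nM}\sum_i\varphi(x_i)$.

**MMS model:** There are $m$ shufflers and a public random seed. For each $k\in[m]$, every client applies the same randomizer $\mathcal R^{(k)}$ to its input, using fresh private coins. Shuffler $k$ releases the multiset of the $n$ resulting messages.

In a *non-interactive* protocol, $\mathcal R^{(k)}$ may depend on the seed. In an *interactive* protocol, it may also depend on the outputs of earlier shufflers. The seed and the messages range over finite sets of any size, and the randomizers need not be locally private.

The transcript consists of the seed and all shuffler outputs, and it must be $\mu$-private. The estimate $\hat{\mathbf x}$ is any function of the transcript. We measure the normalized error
$$\mathsf E=(nM\mu)^2\sup_{x_1,\dots,x_n}\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|_2^2 ,$$
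and write $\mathsf E^*(m)$ for its infimum over protocols with at most $m$ shufflers.

**Regime:** Throughout, $\mathcal V$ and $M$ are fixed, $\mu\to0$ and $n\mu^2\to\infty$. We put $\Lambda=\ln(n\mu^2)$.

## IV. Overview and Main Theoretical Results

**Definition 2.** Let $q\in\{1,2\}$. A *$q$-code* for $\mathcal V$ consists of a vector $\mathbf g_0\in\mathbb R^d$ and finitely many *terms* $(b_j,w_j,\mathbf g_j)$, where $b_j:\mathcal V\to[0,1]$ is Borel, $w_j>0$ and $\mathbf g_j\in\mathbb R^d$. We require, for all $v,v'\in\mathcal V$,
$$v=\mathbf g_0+\sum_jb_j(v)\,\mathbf g_j,\qquad\sum_jw_j|b_j(v)-b_j(v')|^q\le1 .$$
The *cost* of the code is $\sum_j\|\mathbf g_j\|^2/w_j$. Let $\Gamma_q(\mathcal V)$ be the infimum of the cost.

The weight $w_j$ is the share of the privacy budget given to feature $b_j$. Every 1-code is a 2-code, so $\Gamma_2\le\Gamma_1$. Appendix E shows that
$$\Gamma_2(\mathcal V)=\min\{\operatorname{tr}\Sigma:\ (v-v')(v-v')^\top\preceq\Sigma\ \text{ for all }v,v'\in\mathcal V\}.\tag{3}$$
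Adding $\mathcal N(0,\Sigma/\mu^2)$ to the sum of the records is $\mu$-private exactly when $\Sigma$ is feasible in (3). So $\Gamma_2$ is the normalized error of the best central Gaussian mechanism, for every $M$.

**Theorem 1 (MMS model).** For both interactive and non-interactive protocols,
$$\lim\mathsf E^*(m)=\begin{cases}M\,\Gamma_1(\mathcal V)&\text{if }m/\Lambda\to\infty\text{ and }m/(n\mu^2)\to0,\\[2pt] \Gamma_2(\mathcal V)&\text{if }m/(n\mu^2)\to\infty.\end{cases}$$
Both limits are achieved by unbiased non-interactive protocols with one-bit messages. The lower bound $M\Gamma_1$ holds for every $m=o(n\mu^2)$, and the lower bound $\Gamma_2$ holds for every $m$.

The upper bounds use the following mechanism. It takes terms with $b_j:\mathcal X\to[0,1]$ and $\varphi=\mathbf g_0+\sum_jb_j\mathbf g_j$.

> **Algorithm 1: Local randomizer.**
> *Public parameters:* the terms, repetition counts $r_j$, and a slack $\eta\in(0,1)$. *Input:* $x_i$.
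> 1. For each $j$, set $s_j=\dfrac{n\mu^2w_j}{(1+\eta)^2r_j}$ and $p_j=\dfrac12\Big(1-\sqrt{\dfrac{s_j}{s_j+4}}\Big)$.
> 2. For each $j$, send an independent $\mathrm{Ber}\big(p_j+(1-2p_j)b_j(x_i)\big)$ bit to each of $r_j$ dedicated shufflers.

> **Algorithm 2: Analyzer.**
> 1. Let $Y_j$ be the number of ones in the $r_j$ shufflers of term $j$.
> 2. Return $\hat{\mathbf x}=\dfrac1{nM}\Big(n\mathbf g_0+\sum_j\dfrac{Y_j/r_j-np_j}{1-2p_j}\,\mathbf g_j\Big)$.

### A. Bounded $\ell_\infty$-norm vectors

**Theorem 2.** For $\mathcal V=[-1,1]^d$, we have $\Gamma_1=\Gamma_2=4d^2$.

**Remark 1 (Budget allocation).** For $M=1$, an optimal protocol sends the binary digits of every coordinate and gives digit $k$ a weight proportional to $2^{-k}$. The allocation in [1] corresponds to weights proportional to $2^{-4k/3}$. Its cost is larger by the factor $\big(\sum_{k\ge1}2^{-4k/3}\big)\big(\sum_{k\ge1}2^{-2k/3}\big)\approx1.12$.

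### B. Bounded $\ell_2$-norm vectors

Let $U$ be uniform on the unit sphere of $\mathbb R^d$. Define
$$\pi_t=\Pr[U_1>t],\qquad a_t=\mathbb E\big[U_1\mathbf 1\{U_1>t\}\big],\qquad c_d=\inf_{0\le t<1}\frac{\pi_t}{2d\,a_t^2}.$$

**Theorem 3.** For the unit Euclidean ball, $\Gamma_2=4d$ and $\Gamma_1=4d\,c_d$. Every centrally symmetric $\mathcal V\subset\mathbb R^d$ satisfies $\Gamma_1\le c_d\Gamma_2$. The sequence $c_d$ is nondecreasing, and
$$\lim_{d\to\infty}c_d=\min_{t\ge0}\frac{1-\Phi(t)}{2\phi(t)^2}\approx1.235,$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function.

The optimal bits record whether the input lies in each of many spherical caps. In high dimension, each cap covers about 27% of the sphere.

**Remark 2 (Reduction to the cube).** The schemes of [1], [2] first map the ball into a cube, for example by Kashin's representation. Treating the result as an arbitrary point of the cube means imposing $\sum_jw_j\le1$, so the cost is at least $(\sum_j\|\mathbf g_j\|)^2$. The ball has width 2, so $\sum_j|\langle\mathbf g_j,U\rangle|\ge2$, and hence $\sum_j\|\mathbf g_j\|\ge2/\mathbb E|U_1|$. Such codes therefore lose at least the factor $1/(d(\mathbb E|U_1|)^2)$, which tends to $\pi/2$.

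### C. Many records per client

By Theorem 1, with $o(n\mu^2)$ shufflers nothing is better than running a separate protocol for each of the $M$ record positions. The next result shows how further shufflers remove this factor.

**Theorem 4.** Let $\mathcal V=[0,1]$, so that $\Gamma_1=\Gamma_2=1$, and let $m/(n\mu^2)\to\kappa\in(0,\infty)$. There is an absolute constant $c>0$ such that, for non-interactive protocols,
$$c\Big(1+\frac M{1+\sqrt\kappa}\Big)\le\liminf\mathsf E^*(m)\le\limsup\mathsf E^*(m)\le3\Big(1+\frac M{1+\sqrt\kappa}\Big).$$

For large $M$, order-optimal error thus takes $\Theta(M^2n\mu^2)$ shufflers. For $M=1$, it takes only $O(\Lambda)$.

### D. Pooled shufflers

**Theorem 5.** For every $\mathcal V$, $M$ and $\eta>0$ there is a constant $K$ with the following property. If each client may place $K$ independently randomized bits in one shuffler, then an unbiased non-interactive $\mu$-private protocol with $O(\Lambda)$ bits per client has $\limsup\mathsf E\le\Gamma_2(\mathcal V)+\eta$.

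Whenever $\Gamma_2+\eta<M\Gamma_1$, Theorem 1 shows that the same error takes $\Omega(n\mu^2)$ messages without pooling.

**Remark 3 (Scope).** The converses use two features of the model: all clients run the same randomizer, and their coins are fresh for each shuffler. The results are asymptotic with $d$ and $M$ fixed, so they do not cover $d\gtrsim n\mu^2$. The constants refer to Rényi accounting. We do not claim that they are optimal for a single pair $(\epsilon,\delta)$.

## V. Proof Outlines

### A. The mechanism

For a pair $x\sim x'$, call $\sum_jw_j(b_j(x)-b_j(x'))^2$ the *load* of the pair.

**Lemma 3.** Fix $\eta$, let $r_j\ge4C_\eta\Lambda w_j$ for all $j$, and let $n\mu^2$ be large in terms of $\eta$. When one input changes from $x$ to $x'$, the shufflers of term $j$ together have
$$D_\alpha\le\frac{\alpha\mu^2}2\,w_j(b_j(x)-b_j(x'))^2\qquad(1<\alpha\le\mu^{-2}).$$
So Algorithm 1 is $\mu$-private if all loads are at most 1. Algorithm 2 is unbiased, and
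$$\mathsf E\le(1+\eta)^2\sum_j\frac{\|\mathbf g_j\|^2}{w_j}+n\mu^2\sup_x\sum_j\frac{\|\mathbf g_j\|^2}{r_j}\,b_j(x)(1-b_j(x)).\tag{4}$$

The last term of (4) is rounding noise. It vanishes if each feature is repeated many more than $n\mu^2$ times, which gives $\Gamma_2$. It also vanishes if the features are binary. Squared differences of bits are absolute differences, which gives $\Gamma_1$. Appendix B has the details.

### B. One shuffler

Consider a randomizer $W_x(y)$ on a set of $N$ inputs. Let $\theta_x\ge t\ge1$ clients hold input $x$, for each $x$. Let $P_a$ be the law of the shuffler's output when one further client holds $a$. Define
$$\lambda(y)=\sum_x\theta_xW_x(y),\qquad C_{xz}=\sum_{y:\lambda(y)>0}\frac{\theta_xW_x(y)\,\theta_zW_z(y)}{\lambda(y)},\qquad h=\max_{a,b}H(P_a,P_b).$$

**Lemma 4.** If $h\le1$, the network $C$ is connected. For $a\ne b$, we have $R(a,b)\le3h+2/t$ and
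$$H(P_a,P_b)=R(a,b)-\frac1{\theta_a}-\frac1{\theta_b}+O\big(h\,(h^{1/4}+t^{-1/2})\big).$$
The implied constant depends only on $N$.

The proof is in Appendix C. The terms $1/\theta_a+1/\theta_b$ sum to $O(m/n)$ over all shufflers, while the total budget is $\mu^2$. This is why the transition occurs at $m\asymp n\mu^2$.

### C. Putting things together

We add Lemma 4 over the shufflers and apply a Bayesian Cramér–Rao argument.

**Lemma 5.** Let $\mathcal X_0\subset\mathcal X$ be finite and connected under $\sim$, and let $x_0\in\mathcal X_0$. Consider a sequence of $\mu$-private interactive protocols with $\mathsf E\to\mathsf E_\infty<\infty$. There are vectors $\zeta_x$ for $x\in\mathcal X_0$ and $\beta_1,\dots,\beta_d$ in a Euclidean space, with $\zeta_{x_0}=0$, such that
$$\varphi_l(x)-\varphi_l(x_0)=\langle\beta_l,\zeta_x\rangle,\qquad\sum_l\|\beta_l\|^2\le\mathsf E_\infty,\qquad\|\zeta_a-\zeta_b\|\le1\ \text{ for }a\sim b.$$
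If $m=o(n\mu^2)$, then in addition $\|\zeta_a-\zeta_b\|^2$ is a cut metric.

The cuts provide a 1-code, and the triangle inequality provides the factor $M$. Appendix D has the details.

## VI. Numerical Results

The table evaluates the formulas of Theorem 3 and Remark 2 for the Euclidean ball with $M=1$. Errors are relative to the Gaussian mechanism.

| $d$ | 1 | 2 | 3 | 5 | $\infty$ |
|---|---|---|---|---|---|
| Optimal ratio $c_d$ | 1 | 1.084 | 1.125 | 1.164 | 1.235 |
| Measure of the optimal cap | 0.5 | 0.371 | 0.333 | 0.306 | 0.270 |
| Lower bound for reductions to the cube | 1 | 1.234 | 1.333 | 1.422 | 1.571 |

For example, when $d=3$ the coordinate $U_1$ is uniform on $[-1,1]$. Then $c_3=\min_t\frac4{3(1-t)(1+t)^2}=\frac98$, attained at $t=\frac13$.

## Appendix A: Proof of Lemma 1 (Shuffled bits)

Fix a small $\gamma>0$. Implied constants are absolute. We take $C_\eta$ large in terms of $\gamma$, so that $\sigma^2/\alpha$ is large.

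Let $a_j=\Pr[X=j]$, $J=X+\mathrm{Ber}(q')$, $V=J-\mathbb EJ$, $\Delta=q-q'$ and $\beta=\sqrt{\alpha(\alpha-1)}$. The likelihood ratio at $J$ is $1+\Delta\xi$, where
$$\xi=\frac{a_{J-1}-a_J}{(1-q')a_J+q'a_{J-1}},\qquad\mathbb E\xi=0.$$
With $F(z)=(1+z)^\alpha-1-\alpha z$, we therefore have $e^{(\alpha-1)D_\alpha}=1+\mathbb EF(\Delta\xi)$.

We estimate $\xi$ by tilting, as in [20]. The law proportional to $a_je^{sj}$ is again that of a Bernoulli sum. The derivative of its mean in $s$ is its variance, which lies between $e^{-|s|}\sigma^2$ and $e^{|s|}\sigma^2$. So for $|j-\mathbb EX|\le2\gamma\sigma^2$, the tilt with mean $j$ is
$$s_j=(1+O(\gamma))\,\frac{j-\mathbb EX}{\sigma^2}.$$
If the mean of a Bernoulli sum is an integer, that integer is a mode [19]. Hence $s_{j-1}\le\ln(a_{j-1}/a_j)\le s_j$, and
$$\xi=(1+O(\gamma))\,\frac{V+O(1)}{\sigma^2}\qquad\text{when }|V|\le\gamma\sigma^2 .$$
We split $\mathbb EF(\Delta\xi)$ into three ranges.

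*Range $1/\gamma\le|V|\le\gamma\sigma^2$.* Since $|\alpha-2-\beta|\le2$, for $|z|=O(\gamma)$ we have
$$F''(z)=\beta^2(1+z)^{\alpha-2}\le\ell\beta^2e^{\beta z},$$
with $1\le\ell=1+O(\gamma)$. Thus $F(z)\le\ell(e^{\beta z}-1-\beta z)$ for such $z$.

In this range, $\beta\Delta\xi$ lies between $0$ and $sV$ for a fixed number $s=(1+O(\gamma))\beta\Delta/\sigma^2$, and $|s|\le\gamma$. The function $e^z-1-z$ is nonnegative and grows away from $0$. So the range contributes at most $\ell(\mathbb Ee^{sV}-1)$. Bennett's bound gives
$$\ln\mathbb Ee^{sV}\le(\sigma^2+1)(e^{|s|}-1-|s|)\le z_0:=(1+O(\gamma))\frac{\beta^2\Delta^2}{2\sigma^2}.$$
The contribution is at most $\ell(e^{z_0}-1)\le e^{\ell z_0}-1$.

*Range $|V|<1/\gamma$.* Here $|\xi|=O(1/(\gamma\sigma^2))\le1/(2\alpha)$. So $F(\Delta\xi)=O(\beta^2\Delta^2\xi^2)\le\gamma\beta^2\Delta^2/\sigma^2$.

*Range $|V|>\gamma\sigma^2$.* By Bernstein's inequality, this range has probability at most $2e^{-\gamma^2\sigma^2/4}$. We always have $|\xi|\le1/p$ and $1+\Delta\xi\in[p,1/p]$, so $F(\Delta\xi)\le\frac12\beta^2\Delta^2p^{-3\alpha}$. By the hypothesis on $\sigma^2$, the contribution is at most $\gamma\beta^2\Delta^2/\sigma^2$.

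Adding the three contributions gives $(\alpha-1)D_\alpha\le\ell z_0+2\gamma\beta^2\Delta^2/\sigma^2$. Taking $\gamma$ small in terms of $\eta$ proves the lemma. ∎

## Appendix B: Proofs of the Upper Bounds

### A. Proof of Lemma 3

The choice of $p_j$ gives $p_j(1-p_j)=1/(s_j+4)$ and $(1-2p_j)^2=s_j\,p_j(1-p_j)$. For large $n\mu^2$, the bound on $r_j$ gives $s_j+4\le n\mu^2/(2C_\eta\Lambda)$. So $\ln(1/p_j)\le\Lambda$, and the sum of the other clients' bits has variance
$$\sigma^2\ge(n-1)p_j(1-p_j)\ge C_\eta\Lambda\mu^{-2}.$$
Lemma 1 now applies for all $\alpha\le\mu^{-2}$. It bounds the divergence of one shuffler by
$$(1+\eta)\frac{\alpha s_j(b_j(x)-b_j(x'))^2}{2(n-1)}.$$
Summing over the $r_j$ shufflers and using $n/(n-1)\le1+\eta$ proves the privacy claim.

A debiased bit has mean $b_j(x_i)$ and variance $1/s_j+b_j(x_i)(1-b_j(x_i))$. All bits are independent, so the estimate is unbiased and (4) holds. ∎

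### B. Two operations on terms

*Rescaling.* Dividing all weights by a number divides all loads by that number and multiplies the cost by it.

*Binary expansion.* Let $k_0=\lceil\Lambda\rceil$. Write a feature $z\in[0,1]$ as
$$z=\sum_{k=1}^{k_0+1}\ell_kz_k,\qquad\ell_k=2^{-\min\{k,k_0\}},$$
where $z_1,\dots,z_{k_0}$ are bits and $z_{k_0+1}\in[0,1]$. Replace the term $(z,w,\mathbf g)$ by the terms $(z_k,\ell_kw,\ell_k\mathbf g)$.

Since $\sum_k\ell_k=1$, the cost is unchanged, and the new terms contribute at most $w$ to any load. Their rounding noise in (4) is at most $e^\Lambda4^{-k_0}\|\mathbf g\|^2=o(1)$.

### C. Upper bounds in Theorem 1

*Few shufflers.* Apply a 1-code for $\mathcal V$ to each of the $M$ record positions. This gives terms representing $\varphi$, with $M$ times the cost, such that $\sum_jw_j|b_j(x)-b_j(x')|\le1$ for $x\sim x'$. Let $\mathsf w=\sum_jw_j$.

Fix an integer $K$ and write
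$$b_j=\frac1K\sum_{k=1}^K\mathbf 1\{b_j\ge k/K\}+\frac{z_j}K,\qquad z_j=Kb_j-\lfloor Kb_j\rfloor.\tag{5}$$
Give each of these $K+1$ features the weight $w_j/K$ and the vector $\mathbf g_j/K$, and then expand $z_j$ in binary. The cost grows by the factor $1+1/K$. At most $K|b_j(x)-b_j(x')|+1$ of the indicators differ between $x$ and $x'$. So every load is at most $1+2\mathsf w/K$.

Rescale, and apply Lemma 3 with the smallest admissible $r_j$. There are $O(\Lambda)$ terms of bounded total weight, so $O(\Lambda)$ shufflers are used, which is eventually at most $m$. The rounding noise is $o(1)$. Letting $K\to\infty$ and $\eta\to0$, and optimizing the code, gives $\limsup\mathsf E^*\le M\Gamma_1$.

*Many shufflers.* From a 2-code with $J$ terms, form the terms
$$\Big(\frac1M\sum_{l=1}^Mb_j(v_l),\ \ M^2w_j,\ \ M\mathbf g_j\Big),\qquad x=(v_1,\dots,v_M).\tag{6}$$
They represent $\varphi$, have the same cost, and have loads at most 1. With $r_j=\lfloor m/J\rfloor$, the rounding noise is $O(n\mu^2/m)=o(1)$. Hence $\limsup\mathsf E^*\le\Gamma_2$. ∎

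### D. Upper bound in Theorem 4

For $\kappa\le1$, the first construction above gives $\limsup\mathsf E^*\le M$, which suffices.

For $\kappa>1$, let $K=\lceil M/\sqrt\kappa\rceil$ and $\ell=M/K$. For $j\in[K]$, use
$$b_j=\min\{1,\max\{0,\varphi/\ell-j+1\}\},\qquad w_j=\ell^2,\qquad\mathbf g_j=\ell,\qquad r_j=\lfloor m/K\rfloor .$$
For $x\sim x'$ we have $\sum_j|b_j(x)-b_j(x')|\le1/\ell$, so the loads are at most 1. The cost is $K$, and at most one feature of any input is fractional. Letting $\eta\to0$ in (4) gives
$$\limsup\mathsf E^*\le K+\frac{M^2}{4K\kappa}\le1+\frac{5M}{4\sqrt\kappa}\le3\Big(1+\frac M{1+\sqrt\kappa}\Big).\qquad∎$$

### E. Proof of Theorem 5

Rename the terms (6) as $(b_j,w_j,\mathbf g_j)$, let $\mathsf w=\sum_jw_j$, and split each feature as in (5). Treat $z_j$ as before. Send the $K$ indicators of $b_j$ to one common shuffler, each through randomized response with
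$$\frac{(1-2p)^2}{p(1-p)}=\frac{n\mu^2w_j}{(1+\eta)^2r_jK}.$$
Repeat this independently in $r_j=\lceil4C_\eta\Lambda w_j\rceil$ shufflers.

Each such shuffler holds $nK$ bits. As in the proof of Lemma 3, Lemma 1 shows that changing one bit costs at most $\alpha\mu^2w_j/(2r_jK^2)$, now for all $\alpha\le K\mu^{-2}$. A change of one record alters at most $\min\{K,\,K|b_j(x)-b_j(x')|+1\}$ bits. By group privacy, the $r_j$ shufflers together cost at most
$$\frac{\alpha\mu^2}2\,w_j\Big(|b_j(x)-b_j(x')|+\frac1K\Big)^2\qquad(1<\alpha\le\mu^{-2}).$$
Including the terms for $z_j$, the total divergence is at most $\frac{\alpha\mu^2}2(1+4\mathsf w/K)$.

The debiased estimate of $\sum_i\lfloor Kb_j(x_i)\rfloor/K$ has variance $(1+\eta)^2/(\mu^2w_j)$. After rescaling, $\limsup\mathsf E$ is therefore at most $(1+\eta)^2(1+1/K)(1+4\mathsf w/K)$ times the cost of the code. A near-optimal code, a large $K$ and a sufficiently small slack complete the proof. ∎

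## Appendix C: Proof of Lemma 4 (One shuffler)

Different components of the network use disjoint sets of messages. If $a$ and $b$ were in different components, counting messages would distinguish $P_a$ from $P_b$ with certainty, giving $h=8$. So the network is connected.

Fix $a\ne b$, write $H=H(P_a,P_b)$ and $R=R(a,b)$, and let $Lf=e_a-e_b$. Define
$$\hat f(y)=\frac1{\lambda(y)}\sum_x\theta_xW_x(y)f(x),\qquad\bar f(x)=\mathbb E_{W_x}\hat f .$$
Since $\sum_zC_{xz}=\theta_x$, direct expansion gives
$$(Lf)(x)=\theta_x\big(f(x)-\bar f(x)\big),\qquad\langle f,Lf\rangle=\sum_x\theta_x\,\mathbb E_{W_x}\big(\hat f-f(x)\big)^2.\tag{7}$$
Splitting each expectation into variance and squared bias, we obtain
$$R':=R-\frac1{\theta_a}-\frac1{\theta_b}=\sum_x\theta_x\operatorname{Var}_{W_x}\hat f=\bar f(a)-\bar f(b).$$

### A. Lower bound on $H$

Let $G$ be the sum of $\hat f$ over all messages. Its means under $P_a$ and $P_b$ differ by $R'$, and both variances are at most $R'(1+1/t)$. By (2),
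$$R'\le H\,(1+1/t+R'/4).$$
Since $h\le1$, this gives $R'\le3h$, and then $R'\le H+h/t+h^2$. In particular, $R\le3h+2/t$.

### B. Upper bound on $H$

Let $\psi=2(\sqrt{P_a}-\sqrt{P_b})/(\sqrt{P_a}+\sqrt{P_b})$, with $0/0=0$. Then $|\psi|\le2$, and
$$\langle P_a-P_b,\psi\rangle=\frac H2,\qquad\sqrt{P_a}\,\psi=(\sqrt{P_a}-\sqrt{P_b})(1+\psi/2).\tag{8}$$
Hence $\|\psi\|_{L^2(P_a)}\le\sqrt h$. Since $\|\sqrt{P_z}-\sqrt{P_a}\|_2\le\sqrt h/2$, we also have $\|\psi\|_{L^2(P_z)}\le2\sqrt h$ for every $z$.

*Step 1: linearizing $P_a-P_b$.* Identify a signed measure on multisets with its generating polynomial, so that independent unions become products. Then $P_a=W_aB$, where $B=\prod_xW_x^{\theta_x}$. Put $\rho_x(y)=W_x(y)(\hat f(y)-\bar f(x))$. By (7),
$$\sum_x\theta_x\rho_x=\sum_x\theta_x\big(f(x)-\bar f(x)\big)W_x=W_a-W_b.\tag{9}$$
Let $Z=G-\mathbb E_{P_a}G$. Summing over clients gives $ZP_a=\sum_x\theta_x\rho_xW_aB/W_x+\rho_aB$. Therefore
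$$P_a-P_b-ZP_a=\sum_{x\ne a}\theta_x\rho_x(W_x-W_a)\frac B{W_x}-\rho_aB .$$

*Step 2: bounding the remainder.* Since $\operatorname{Var}_{W_a}\hat f\le3h/t$, Cauchy–Schwarz gives $|\langle\rho_aB,\psi\rangle|\le\sqrt h\sqrt{3h/t}$.

For $x\ne a$, apply (9) to the pair $(x,a)$. This gives $W_x-W_a=\sum_z\theta_z\rho'_z$, where primes mark the objects of that pair. On the dataset $\theta+e_z$, take distinct clients $i,j$ holding $x,z$, with messages $Y_i,Y_j$. Then
$$\Big\langle\rho_x\rho'_z\frac B{W_x},\psi\Big\rangle=\mathbb E_{P_z}\Big[\psi\cdot\big(\hat f(Y_i)-\bar f(x)\big)\big(\hat f'(Y_j)-\bar f'(z)\big)\Big].$$
There are at least $\theta_x\theta_z$ such ordered pairs $(i,j)$. Their products are orthogonal, except possibly for $(i,j)$ and $(j,i)$. Averaging over the pairs and applying Cauchy–Schwarz gives
$$\theta_x\theta_z\Big|\Big\langle\rho_x\rho'_z\frac B{W_x},\psi\Big\rangle\Big|\le2\sqrt h\,\sqrt{2\,\theta_x\operatorname{Var}_{W_x}\hat f\cdot\theta_z\operatorname{Var}_{W_z}\hat f'}\le9h^{3/2}.$$
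Summing over $x$ and $z$, we conclude that
$$H/2=\mathbb E_{P_a}[Z\psi]+O(h^{3/2}+ht^{-1/2}).$$

*Step 3: the main term.* By (8) and Cauchy–Schwarz, with norms taken under $P_a$,
$$\mathbb E_{P_a}[Z\psi]\le\frac{\sqrt H}2\Big(\|Z\|_2+\frac12\|Z\|_4\|\psi\|_4\Big).$$
We have $\|Z\|_2^2\le R'(1+1/t)$ and $\|\psi\|_4^4\le4h$. By the maximum principle, $Z$ is a sum of independent centered variables bounded by $R$. So
$$\|Z\|_4^4\le3\|Z\|_2^4+R^2\|Z\|_2^2=O(h^2+h/t^2).$$
Altogether, $H\le\sqrt{HR'}+O\big(h(h^{1/4}+t^{-1/2})\big)$. The inequality $\sqrt{HR'}\le(H+R')/2$ completes the proof. ∎

## Appendix D: Proofs of Lemma 5 and the Lower Bounds in Theorem 1

### A. Proof of Lemma 5

Subtracting a constant, assume $\varphi(x_0)=0$. Implied constants may depend on $\mathcal X_0$, on $\mathsf E_\infty$ and on the vector $\nu$ below. The law of the transcript depends on a dataset only through its vector of counts.

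*Step 1: a random background.* Fix a positive probability vector $\nu$ on $\mathcal X_0$, and an integer vector $\theta^*=n\nu+O(1)$ with sum $n-1$. Let
$$\theta=\theta^*+\sum_{x\ne x_0}U_x(e_x-e_{x_0}),$$
where the $U_x$ are independent and uniform on $\{1,\dots,\lceil\mu^{-3/2}\rceil\}$. Since $\mu^{-3/2}=o(n)$, we have $\theta_x=(1+o(1))n\nu_x$ uniformly. The laws of $\theta+e_x$ and $\theta+e_{x_0}$ are within total variation distance $\mu^{3/2}$.

*Step 2: stopping the transcript.* Fix $\theta$, and let $Q_x$ be the law of the transcript on $\theta+e_x$. By (1), connectivity and the triangle inequality for $\sqrt H$, we have $H(Q_a,Q_b)=O(\mu^2)$ for all $a,b$.

A *history* $u$ consists of the seed and the outputs of the first $k$ shufflers, where $0\le k<m$. Let $Q_x(u)$ be its probability. Let $H_u(a,b)$, $h_u$ and $R_u$ be the quantities of Lemma 4 for the randomizer used after $u$. Summing $\sqrt{Q_aQ_b}$ over the one-step extensions of $u$ gives $\sqrt{Q_a(u)Q_b(u)}\,(1-H_u(a,b)/8)$. Telescoping yields
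$$H(Q_a,Q_b)=\sum_u\sqrt{Q_a(u)Q_b(u)}\,H_u(a,b).\tag{10}$$

Put $\gamma=\mu^{1/8}$. Stop at the first history $u$ at which

- (i) $\max_xQ_x(u)>(1+\gamma)\min_xQ_x(u)$, or
- (ii) $h_u>\gamma^4$.

Let $\tilde Q_x$ be the law of the stopped transcript. By data processing, $H(\tilde Q_a,\tilde Q_b)\le H(Q_a,Q_b)$. Call a history *active* if it is reached and we do not stop at it. Identity (10) holds for $\tilde Q$ with the sum restricted to active histories.

At a stop of type (i),
$$\max_xQ_x(u)\le16\gamma^{-2}\sum_{a,b}\big(\sqrt{Q_a(u)}-\sqrt{Q_b(u)}\big)^2 .$$
So these stops have total probability $O(\mu^2/\gamma^2)$. At any other stop,
$$\max_xQ_x(u)\le2\gamma^{-4}\sum_{a,b}\sqrt{Q_a(u)Q_b(u)}\,H_u(a,b).$$
By (10), those stops have total probability $O(\mu^2/\gamma^4)$. Thus under every $Q_x$ we stop with probability $O(\mu^{3/2})$.

For active $u$, let $\omega_u=\min_xQ_x(u)$. Then $\sqrt{Q_a(u)Q_b(u)}=(1+O(\gamma))\omega_u$ and $\sum_u\omega_u\le m$. By (10), $\sum_u\omega_uh_u=O(\mu^2)$. Lemma 4 now gives, for $a\ne b$ and uniformly in $\theta$,
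$$H(\tilde Q_a,\tilde Q_b)=\sum_{u\text{ active}}\omega_u\Big(R_u(a,b)-\frac1{\theta_a}-\frac1{\theta_b}\Big)+o(\mu^2).\tag{11}$$

*Step 3: using accuracy.* Now let $\theta$ be random. Put $A=nM\hat{\mathbf x}-\sum_z\theta_z\varphi(z)$, and write $\mathbb E_x$ for expectation when the dataset is $\theta+e_x$. On that dataset, the error in the sum is $A-\varphi(x)$. By Step 1, the law of this error is within total variation distance $\mu^{3/2}$ of the law of $A$ under $\mathbb E_{x_0}$. Also $\mathbb E_{x_0}\|A\|^2\le\mathsf E/\mu^2$.

Let $\tau=\mu^{-5/4}$, and let $[\cdot]_\tau$ denote clipping to $[-\tau,\tau]$. Set $B_l=[A_l]_\tau$ if we never stop, and $B_l=0$ otherwise. This is a function of $\theta$ and the stopped transcript. By Steps 1 and 2,
$$\mathbb E_xB_l=\mathbb E_{x_0}[A_l+\varphi_l(x)]_\tau+O(\tau\mu^{3/2}).$$
By Markov's inequality, $|A_l|>\tau/2$ has probability $O(\mu^{1/2})$ under $\mathbb E_{x_0}$. Hence
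$$\mathbb E_xB_l-\mathbb E_{x_0}B_l=\varphi_l(x)+o(1).$$

Let $\Psi_x$ be the square root of the joint probability mass function of $\theta$ and the stopped transcript under $\mathbb E_x$. Define
$$\zeta_x=\frac2\mu(\Psi_x-\Psi_{x_0}),\qquad\beta_l=\mu B_l\Psi_{x_0}.$$
Then $\sum_l\|\beta_l\|^2\le\mathsf E$, and
$$\|\zeta_a-\zeta_b\|^2=\mu^{-2}\,\mathbb E_\theta H(\tilde Q_a,\tilde Q_b),\tag{12}$$
which is at most 1 for $a\sim b$. Moreover,
$$\mathbb E_xB_l-\mathbb E_{x_0}B_l=\langle\beta_l,\zeta_x\rangle+\big\langle(\Psi_x-\Psi_{x_0})^2,B_l\big\rangle=\langle\beta_l,\zeta_x\rangle+O(\tau\mu^2).$$

The Gram matrices of these finitely many vectors are bounded. Pass to a convergent subsequence and choose vectors that realize the limit. They satisfy the three relations of the lemma.

Finally, suppose $m=o(n\mu^2)$. The terms $1/\theta_a+1/\theta_b$ then contribute $O(m/n)=o(\mu^2)$ to (11). By (12) and Lemma 2, the limiting squared distances are a limit of cut metrics, and so form a cut metric. ∎

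### B. Lower bounds in Theorem 1

Consider a sequence of protocols with $\mathsf E\to\mathsf E_\infty<\infty$. Let $\mathcal V_0\subset\mathcal V$ be a finite $\varepsilon$-net, and apply Lemma 5 to $\mathcal X_0=\mathcal V_0^M$.

*Arbitrary $m$.* Let $\Sigma=(\langle\beta_l,\beta_{l'}\rangle)_{l,l'}$. Take $x\sim x'$ that differ by replacing $v$ with $v'$. For every $u\in\mathbb R^d$,
$$\langle u,v-v'\rangle^2=\Big\langle\sum_lu_l\beta_l,\ \zeta_x-\zeta_{x'}\Big\rangle^2\le u^\top\Sigma u .$$
By (3), $\Gamma_2(\mathcal V_0)\le\operatorname{tr}\Sigma\le\mathsf E_\infty$.

*The case $m=o(n\mu^2)$.* Write
$$\|\zeta_a-\zeta_b\|^2=\sum_Aw_A|\mathbf 1_A(a)-\mathbf 1_A(b)|,$$
keeping only sets with $w_A>0$ and taking complements so that $x_0\notin A$. The vectors $(\sqrt{w_A}\,\mathbf 1_A(x))_A$ have the same Gram matrix as the $\zeta_x$, so the two families span isometric spaces. Project each $\beta_l$ onto the span of the $\zeta_x$ and apply this isometry. We obtain vectors $\mathbf g_A\in\mathbb R^d$ with
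$$\varphi(x)=\varphi(x_0)+\sum_A\mathbf 1_A(x)\,\mathbf g_A,\qquad\sum_A\frac{\|\mathbf g_A\|^2}{w_A}\le\mathsf E_\infty .$$

The tuples $(v,\dots,v)$ and $(v',\dots,v')$ are joined by at most $M$ adjacent steps. By the triangle inequality, the cut metric between them is at most $M$. So the terms
$$\big(\mathbf 1_A(v,\dots,v),\ \ w_A/M,\ \ \mathbf g_A/M\big)$$
form a 1-code for $\mathcal V_0$ of cost at most $\mathsf E_\infty/M$. Thus $M\Gamma_1(\mathcal V_0)\le\mathsf E_\infty$.

*Removing the net.* Let $\pi(v)$ be a nearest net point, with ties broken in a fixed order. Encode $\pi(v)$ by a code for $\mathcal V_0$. Encode the residual by the $d$ terms
$$\Big(\frac12+\frac{(v-\pi(v))_l}{2\varepsilon},\ \ \frac1d,\ \ 2\varepsilon e_l\Big),$$
which cost $4d^2\varepsilon^2$. Multiplying the two sets of weights by $1-\varepsilon$ and $\varepsilon$ gives, for $q=1,2$,
$$\Gamma_q(\mathcal V)\le\frac{\Gamma_q(\mathcal V_0)}{1-\varepsilon}+4d^2\varepsilon .$$
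Letting $\varepsilon\to0$ completes the proof of Theorem 1. ∎

## Appendix E: Proofs of (3), Theorem 2 and Theorem 3

### A. Proof of (3)

For a 2-code, the matrix $\Sigma=\sum_j\mathbf g_j\mathbf g_j^\top/w_j$ is feasible by Cauchy–Schwarz, and its trace is the cost.

Conversely, let $\Sigma=\sum_j\lambda_ju_ju_j^\top$ be feasible, with orthonormal $u_j$ and $\lambda_j>0$. Every difference $v-v'$ lies in the span of the $u_j$ and satisfies $\sum_j\langle u_j,v-v'\rangle^2/\lambda_j\le1$. Fix $v_0\in\mathcal V$. The terms
$$\Big(\frac12+\frac{\langle u_j,v-v_0\rangle}{2\sqrt{\lambda_j}},\ \ 4,\ \ 2\sqrt{\lambda_j}\,u_j\Big)$$
form a 2-code of cost $\operatorname{tr}\Sigma$. ∎

### B. Proof of Theorem 2

The terms $\big((1+v_l)/2,\ 1/d,\ 2e_l\big)$ form a 1-code of cost $4d^2$. If $\Sigma$ is feasible in (3), then $\Sigma\succeq4vv^\top$ for every vertex $v$, so $v^\top\Sigma v\ge4d^2$. Averaging over the vertices gives $\operatorname{tr}\Sigma\ge4d^2$. ∎

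### C. Proof of Theorem 3

For the ball, feasibility in (3) means $\Sigma\succeq4I$, so $\Gamma_2=4d$.

*Lower bound on $\Gamma_1$.* For $d=1$ we have $c_1=1$, and Theorem 2 applies. Let $d\ge2$. For a function $s$ on the sphere with $|s|\le1$ and $\mathbb E|s(U)|>0$, choose $t$ with $2\pi_t=\mathbb E|s(U)|$.

For any unit vector $e$, we have $\mathbb E[\langle e,U\rangle s(U)]\le\mathbb E\big[|\langle e,U\rangle|\,|s(U)|\big]$. Given $\mathbb E|s(U)|$, the right side is largest when $|s|$ is the indicator of $\{|\langle e,U\rangle|>t\}$. Hence
$$\|\mathbb E[U\,s(U)]\|^2\le4a_t^2\le\frac{\mathbb E|s(U)|}{d\,c_d}.$$

Given a 1-code, put $s_j(u)=b_j(u)-b_j(-u)$. Then $2U=\sum_js_j(U)\mathbf g_j$ and $\sum_jw_j\mathbb E|s_j(U)|\le1$. Taking the inner product with $U$ and averaging,
$$2=\sum_j\big\langle\mathbf g_j,\mathbb E[U\,s_j(U)]\big\rangle\le\sum_j\|\mathbf g_j\|\sqrt{\frac{\mathbb E|s_j(U)|}{d\,c_d}}\le\sqrt{\frac{\text{cost}}{d\,c_d}} .$$
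So the cost is at least $4d\,c_d$.

*Upper bound.* Let $\mathcal V=-\mathcal V$, let $\Sigma$ be optimal in (3), and put $G=\Sigma^{1/2}/2$. Since $vv^\top\preceq G^2$, every $v\in\mathcal V$ equals $Gx$ for the point $x=G^+v$ of the unit ball.

Take a finite subset $\mathcal N$ of the sphere whose convex hull contains the ball of radius $1-\varepsilon$. Fix $t$, and consider the random cap $S=\{x\in\mathcal N:\langle U,x\rangle>t\}$. For each $A$ with $\Pr[S=A]>0$, define
$$b_A=\mathbf 1_A,\qquad w_A=\frac{\Pr[S=A]}{2\pi_t},\qquad\mathbf g_A=\frac{G\,\mathbb E[U\mathbf 1\{S=A\}]}{a_t}.$$
By rotational symmetry, $\mathbb E[U\mathbf 1\{x\in S\}]=a_tx$. So $\sum_Ab_A(x)\mathbf g_A=Gx$ on $\mathcal N$. The cap separates two given points with probability at most $2\pi_t$, so the constraint of a 1-code holds. By Jensen's inequality, the cost is at most
$$\frac{2\pi_t}{a_t^2}\,\mathbb E\|GU\|^2=\frac{\pi_t}{2d\,a_t^2}\operatorname{tr}\Sigma .$$

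Extend the $b_A$ linearly over a triangulation of the convex hull with vertices in $\mathcal N$. The identity is preserved by linearity, and the constraint by convexity. Evaluating the features at $(1-\varepsilon)G^+v$ and dividing the vectors by $1-\varepsilon$ gives a 1-code for $\mathcal V$. Letting $\varepsilon\to0$ and optimizing $t$ gives $\Gamma_1\le c_d\Gamma_2$.

*Dependence on $d$.* Embedding a set in a larger space does not change $\Gamma_q$, because the $\mathbf g_j$ can be projected back. Applying the last bound to the $d$-dimensional ball inside $\mathbb R^{d+1}$ gives $c_d\le c_{d+1}$.

Put $Z_d=\sqrt d\,U_1$. Then
$$\frac1{c_d}=\sup_{0\le t<\sqrt d}\frac{2\,\mathbb E[Z_d\mathbf 1\{Z_d>t\}]^2}{\Pr[Z_d>t]}.$$
The variables $Z_d$ converge in law to a standard normal, and $\mathbb EZ_d^4\le3$. So the ratio converges to $2\phi(t)^2/(1-\Phi(t))$ uniformly on bounded intervals. By Cauchy–Schwarz, it is at most $2\,\mathbb E[Z_d^2\mathbf 1\{Z_d>t\}]\le6/t^2$ for every $d$. Hence the suprema converge. ∎

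## Appendix F: Proof of the Lower Bound in Theorem 4

Identify $j\in\{0,\dots,M\}$ with the tuple of $j$ ones followed by $M-j$ zeros. These tuples form a path under $\sim$, and $\varphi(j)=j$. Run the proof of Lemma 5 on this path, with $x_0=0$ and
$$\nu=\tfrac14(e_0+e_M)+\tfrac12\,\mathrm{Unif}\{0,\dots,M\}.$$
For large $n$, we have $\theta_0,\theta_M\ge n/5$ and $\theta_j\ge n/(5M)$ for all $j$. Since $M=\langle\beta_1,\zeta_M\rangle$, equations (11) and (12) give
$$M^2\le\mathsf E_\infty\cdot\limsup\ \mu^{-2}\,\mathbb E_\theta\sum_{u\text{ active}}\omega_uR_u(0,M).\tag{13}$$
We bound these resistances using privacy on a different background, in which all other clients hold $0$.

### A. One shuffler

Fix an active history, with randomizer $W$ and $R=R_u(0,M)$. By Lemma 4, $R\le1$ for large $n$. Let $H_j$ be the value of $H$ between this shuffler's outputs when one client holds $j$ or $j+1$ and the other $n-1$ hold $0$. Put $T=\sum_{j<M}H_j$. We claim that, with an absolute constant,
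$$R=O\Big(\frac1n+T+\sqrt{\frac{MT}n}\Big).\tag{14}$$

Rescale the potential so that $f(0)=0$ and $f(M)=1$. Then $\langle f,Lf\rangle=1/R$. Put $\sigma_j^2=\mathbb E_{W_j}(\hat f-f(j))^2$ and $\varepsilon=5/(nR)$. By (7),
$$\sigma_0^2\le\varepsilon,\qquad\sigma_M^2\le\varepsilon,\qquad\sum_j\sigma_j^2\le M\varepsilon .$$
If $\varepsilon>1/36$, then $R<180/n$ and (14) holds. Assume $\varepsilon\le1/36$.

For $r\in[\frac13,\frac23]$, let $F_j(r)=W_j(\hat f>r)$, and let $\delta_j=\sup_r|F_{j+1}(r)-F_j(r)|$. By Markov's inequality, $F_0(r)\le9\varepsilon\le\frac14$ and $F_M(r)\ge\frac34$.

On the all-zero background, the number of messages with $\hat f>r$ has variance at most $9n\varepsilon+\frac14$. So (2) gives
$$\delta_j^2\le H_j\big(9n\varepsilon+\tfrac12\big)\le46H_j/R .$$

Let $\chi$ equal $0$ on $[0,\frac14]$, equal $1$ on $[\frac34,1]$, and be linear in between. Put $I_j=\int_{1/3}^{2/3}\chi(F_j(r))\,dr$, so that $I_0=0$ and $I_M=\frac13$. We bound the increments in two cases.

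- Suppose $\delta_j\le\frac18$. If $|r-f(j)|>3\sigma_j$, then $F_j(r)\le\frac19$ or $F_j(r)\ge\frac89$, and so $\chi(F_j(r))=\chi(F_{j+1}(r))$. Since $\chi$ is 2-Lipschitz, $|I_{j+1}-I_j|\le12\sigma_j\delta_j$.
- Suppose $\delta_j>\frac18$. Then $|I_{j+1}-I_j|\le\frac13\le22\delta_j^2$.

Summing over $j$ and applying Cauchy–Schwarz,
$$\frac13\le12\sqrt{\frac{5M}{nR}\cdot\frac{46T}R}+22\cdot\frac{46T}R .$$
Multiplying by $R$ proves (14).

### B. Summing over shufflers

Write $T_u$ for the value of $T$ at history $u$. In a non-interactive protocol, the randomizer depends only on the seed and the index of the shuffler. So KL divergences add over shufflers and average over the seed. Applying (1) to each of the $M$ steps of the path gives $\sum_u\omega_uT_u\le M\mu^2$.

Since $\sum_u\omega_u\le m$, inequality (14) and Cauchy–Schwarz give
$$\sum_u\omega_uR_u(0,M)=O\Big(\frac mn+M\mu^2+M\mu\sqrt{\frac mn}\Big).$$
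By (13), $M^2\le\mathsf E_\infty\cdot O(\kappa+M+M\sqrt\kappa)$.

If $\kappa\le M^2$, then $\kappa\le M\sqrt\kappa$, and so $\mathsf E_\infty=\Omega\big(M/(1+\sqrt\kappa)\big)$. For every $\kappa$, Theorem 1 also gives $\mathsf E_\infty\ge\Gamma_2=1$, which covers the case $\kappa>M^2$. Together these bounds prove Theorem 4. ∎
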